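# Minimax Rates for Joint Fixed-Rate Lossy Coding and Identification: A Quadratic Mismatch Bound and the Hellinger Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Silva and Derpich (Entropy, 2018) proved that a class of densities admits strongly universal joint fixed-rate lossy coding and model identification exactly when it is $L_1$-totally bounded. This work determines how fast the joint objective can be met, for every such class. Let $K_h$ be the Hellinger metric entropy of the class and let $\delta_n=\inf_\epsilon\{\epsilon^2+K_h(\epsilon)/n\}$. For every bounded distortion measure, we construct codes whose $n$-order distortion redundancy and squared Hellinger identification risk are both $O(\delta_n+\log n/n)$. The codes have no rate overhead and need no training data. A converse shows that $\delta_n$ is the minimax order of the sum of the two errors, up to $O(\log n/n)$, whenever the distortion-rate slopes are bounded away from zero. This condition is automatic for the usual metric distortions. For $\beta$-smooth densities on $[0,1]^d$ that are bounded below, the redundancy improves from $n^{-\beta/(2\beta+d)}$ to its square, which is optimal among codes that identify the source at the minimax rate. The main tool is a finite-block mismatch bound that is quadratic in the Hellinger distance and needs no regularity conditions.

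**Keywords:** universal lossy compression; model identification; minimax redundancy; codebook mismatch; Hellinger entropy; non-parametric classes

## 1. Introduction

In lossless coding, a code designed for a law $\nu$ and applied to a law $\mu$ loses $\mathrm{KL}(\mu\|\nu)$ nats per letter. This identity reduces universal coding to a geometric question about the class of sources [3]. For large non-parametric classes, Haussler and Opper [4] and Yang and Barron [5] answered that question in terms of metric entropy, under conditions relating divergence to Hellinger distance.

The lossy theory is less complete. For a known source, redundancy of order $\log n/n$ was obtained under regularity conditions in [6,7], and Fan [8] recently found exact coefficients for variable-length codes on general alphabets. For an unknown source, Linder, Lugosi and Zeger [9] obtained $O(\log n/n)$ on finite alphabets and $O(\sqrt{\log n/n})$ for bounded real sources. Chou, Effros and Gray [10] obtained logarithmic redundancy when the optimal codes depend smoothly on finitely many parameters. Minimax results at a fixed distortion level are known for finite alphabets [11] and for envelope classes on countable alphabets [12].

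Raginsky [2] asked that the decoder of a fixed-rate code also identify the source, and solved this joint problem for parametric classes. Silva and Derpich [1] (Theorem 2) showed that it is solvable if and only if the class is $L_1$-totally bounded. Their construction has distortion redundancy and rate overhead of respective orders

$$\epsilon+\sqrt{(1+K_V(\epsilon))/n}\qquad\text{and}\qquad K_V(\epsilon)/n, \tag{1}$$

where $K_V$ is the metric entropy in total variation and $\epsilon$ is a design parameter. To our knowledge, (1) is the best bound available for general classes, and no quantitative converse accompanies it.

Both [1] and [2] charge a mismatched codebook the total variation distance between the true and the estimated source. That charge is linear in the estimation error, whereas the lossless charge is quadratic. We show that a suitable lossy codebook also pays only a quadratic charge.

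### Contributions of This Work

Theorem 1 constructs, for each law $\nu$, a fixed-rate codebook whose excess distortion on every memoryless source $\mu$ is $O(h^2(\mu,\nu)+\log n/n)$. The constant depends only on the rate. Theorem 2, the main result, turns the criterion of [1] into matching upper and lower bounds on the rate of convergence. Theorem 3 shows that, for a suitable distortion measure, the upper bound is sharp even without the identification requirement.

Divergence penalties for mismatch are known asymptotically, for the reproduction law of a random codebook [13] and for high-rate entropy-constrained quantizers [14]. Our proof of Theorem 1 uses Csiszár's optimality condition [15] in the way Kontoyiannis [16] and Kostina and Verdú [17] use it for pointwise converses. It also uses a mixture codebook, as in [18]. The added ingredient is a path of product measures along which each source block selects its own slope. This is what removes the regularity conditions. The estimator is that of Le Cam and Birgé [19,20], and the converse adapts the redundancy-capacity argument of [3,10].

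Section 2 fixes the setting, and Section 3 relates coding to density estimation. Section 4 contains the main result and examples. Section 5 treats coding without identification. Sections 6 and 7 review the results, and Section 8 proves them.

## 2. Preliminaries

### 2.1. Basic Definitions

The alphabets $\mathbb X$ and $\hat{\mathbb X}$ are standard Borel spaces, and $\mathcal F$ is a nonempty subset of the set $\mathcal P(\mathbb X)$ of probability measures on $\mathbb X$. Logarithms are natural and rates are in nats. If $\mu,\nu$ have densities $f,g$ with respect to a common measure, put

$$V(\mu,\nu)=\tfrac12\int|f-g|,\qquad h^2(\mu,\nu)=\tfrac12\int(\sqrt f-\sqrt g)^2 .$$

Then $h^2\le V\le\sqrt2\,h$.

**Definition 1.** *For $\ell\in\{V,h\}$, let $K_\ell(\epsilon)$ be the logarithm of the least number of closed $\ell$-balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$. Set*

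$$\delta_n=\delta_n(\mathcal F)=\inf_{\epsilon>0}\left\{\epsilon^2+\frac{K_h(\epsilon)}{n}\right\}.$$

Thus $\delta_n\to0$ exactly when $\mathcal F$ is $L_1$-totally bounded.

### 2.2. Fixed-Rate Lossy Coding

Let $\rho:\mathbb X\times\hat{\mathbb X}\to[0,1]$ be measurable. Any bounded distortion measure can be scaled to this form. Write $\rho^n(x,y)=\sum_{i=1}^n\rho(x_i,y_i)$. For a finite codebook $\Gamma\subset\hat{\mathbb X}^n$, put

$$\rho^n(x,\Gamma)=\min_{y\in\Gamma}\rho^n(x,y),\qquad D_\mu(\Gamma)=\tfrac1n\,\mathbb E_{\mu^n}\,\rho^n(X^n,\Gamma).$$

Coupling two sources letter by letter gives the linear mismatch bound

$$|D_\mu(\Gamma)-D_\nu(\Gamma)|\le V(\mu,\nu). \tag{2}$$

The $n$-order and Shannon distortion-rate functions are

$$D^n_\mu(R)=\inf_{|\Gamma|\le e^{nR}}D_\mu(\Gamma),\qquad D_\mu(R)=\inf\{\mathbb E\rho(X,Y):X\sim\mu,\ I(X;Y)\le R\}.$$

We use the following classical facts [22]. The function $D_\mu$ is convex and nonincreasing, and $D^n_\mu(R)\to D_\mu(R)$ for $R>0$. Any $Y^n$ jointly distributed with $X^n\sim\mu^n$ satisfies

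$$\tfrac1n\mathbb E\rho^n(X^n,Y^n)\ge D_\mu\big(I(X^n;Y^n)/n\big). \tag{3}$$

Let $s_\mu(R)$ be the absolute value of the left derivative of $D_\mu$ at $R>0$. By convexity,

$$D_\mu(R')\ge D_\mu(R)+s_\mu(R)(R-R'),\qquad 0\le R'\le R. \tag{4}$$

We write $\sigma=\inf_{\mu\in\mathcal F}s_\mu(R)$.

### 2.3. Joint Coding and Modeling

The encoder observes training data $Z^m$ and a source block $X^n$. All $m+n$ letters are independent with the same unknown law $\mu$.

**Definition 2.** *An $(m,n)$-rule $\mathcal C$ of rate $R$ consists of an encoder $f_n:\mathbb X^m\times\mathbb X^n\to\mathcal S$ with $|\mathcal S|\le e^{nR}$, a source decoder $\phi_n:\mathcal S\to\hat{\mathbb X}^n$, and a model decoder $\psi_n:\mathcal S\to\mathcal P(\mathbb X)$. With $W=f_n(Z^m,X^n)$, its estimate is $\hat\mu=\psi_n(W)$ and its distortion is $D_\mu(\mathcal C)=\frac1n\mathbb E\rho^n(X^n,\phi_n(W))$.*

A rule is *two-stage*, in the sense of [1,2], if $W$ is a pair of fixed-rate indices, the first of which depends only on $Z^m$ and determines $\hat\mu$. The description of the model counts toward $R$ here, whereas [1,2] allow a rate $R+o(1)$. We call $D_\mu(\mathcal C)-D^n_\mu(R)$ the *$n$-order redundancy*.

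**Definition 3.** *The minimax joint cost is*

$$J_n(\mathcal F,R)=\inf_{\mathcal C}\ \sup_{\mu\in\mathcal F}\left\{D_\mu(\mathcal C)-D_\mu(R)+\mathbb E\,h^2(\hat\mu,\mu)\right\},$$

*where the infimum is over all $m\ge0$ and all $(m,n)$-rules of rate $R$.*

## 3. Connections with Density Estimation in Hellinger Distance

### 3.1. A Quadratic Mismatch Bound

Put $T=2n(1+R)$ and $r_n(R)=\dfrac3n+\dfrac{23\log T}{nR}$.

**Theorem 1.** *For every $\nu\in\mathcal P(\mathbb X)$, $n\ge1$ and $R>0$, there is a codebook $\Gamma_\nu$ with $|\Gamma_\nu|\le e^{nR}$ that has the following properties for all $t\ge0$. Every codebook $\Gamma$ with $|\Gamma|\le e^{n(R+t)}$ satisfies*

$$\mathbb E_{\nu^n}\exp\big\{R\,[\rho^n(X^n,\Gamma_\nu)-\rho^n(X^n,\Gamma)]\big\}\le T^{23}e^{3R+nt}. \tag{5}$$

*Every $\mu\in\mathcal P(\mathbb X)$ satisfies*

$$D_\mu(\Gamma_\nu)-D^n_\mu(R+t)\le\min\left\{\frac{\mathrm{KL}(\mu\|\nu)}{R},\ \Big(6+\frac{18}{R}\Big)h^2(\mu,\nu)\right\}+\frac tR+r_n(R). \tag{6}$$

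See Section 8.1 for the proof.

A *learning rule with $N$ outputs* is a measurable map $\pi$ from samples to a set of $N$ probability measures. Using $\Gamma_{\pi(Z^m)}$ at rate $R-t$ as a second stage, with $t=(\log N)/n$, gives a quadratic counterpart of [1] (Theorem 1 and Remark 1).

**Corollary 1.** *Let $\pi$ have $N\le e^{nR/2}$ outputs. There is a two-stage rule of rate $R$, with first stage $\pi$, such that for every $\mu$,*

$$D_\mu(\mathcal C)-D^n_\mu(R)\le\Big(6+\frac{36}R\Big)\mathbb E\,h^2(\pi(Z^m),\mu)+\frac{2\log N}{nR}+2r_n(R).$$

### 3.2. The Distortion Cost of Identification

Conversely, an accurate model cannot be delivered without a loss in distortion. This holds for any amount of training data and for rules that are not two-stage.

**Proposition 1.** *Let $\sigma>0$, $\ell\in\{V,h\}$ and $\eta>0$. If a rule of rate $R$ has $\sup_{\mu\in\mathcal F}\mathbb E\,\ell(\hat\mu,\mu)\le\eta$, then*

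$$\sup_{\mu\in\mathcal F}\,[D_\mu(\mathcal C)-D_\mu(R)]\ge\frac{\sigma}{2n}\big(K_\ell(4\eta)-\log4\big).$$

See Section 8.2 for the proof.

## 4. Minimax Rates for Joint Coding and Modeling

### 4.1. Main Result

**Theorem 2.** *Let $R>0$ and $n\ge2$.*

*(i) For every $\mathcal F$ and $\rho$, there is a two-stage $(n,n)$-rule of rate $R$, with $\hat\mu\in\mathcal F$, such that*

$$\sup_{\mu\in\mathcal F}\left\{D_\mu(\mathcal C)-D^n_\mu(R)+\mathbb E\,h^2(\hat\mu,\mu)\right\}\le C_R\Big(\delta_n+\frac{\log n}{n}\Big). \tag{7}$$

*The same bound is attained by a $(0,n)$-rule of rate $R$.*

*(ii) If $\sigma>0$, then*

$$\frac{\sigma}{16\sigma+2}\Big(\delta_n-\frac2n\Big)\le J_n(\mathcal F,R)\le C_{R,\sigma}\Big(\delta_n+\frac{\log n}n\Big). \tag{8}$$

*The constants depend only on their subscripts.*

See Section 8.3 for the proof.

Since $\mathbb EV\le(2\,\mathbb Eh^2)^{1/2}$, part (i) contains the direct half of [1] (Theorem 2). It also drops three hypotheses made there: the existence of densities, the metric form of $\rho$, and the existence of optimal codes.

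Suppose $\mathcal F$ contains a connected set with more than one point. Then $K_h(\epsilon)\ge\log(1/\epsilon)-O(1)$, so $\delta_n\gtrsim\log n/n$, and (8) becomes

$$J_n(\mathcal F,R)\asymp\delta_n(\mathcal F).$$

Two further facts support part (ii). The first says that the two benchmarks $D^n_\mu$ and $D_\mu$ are interchangeable at this precision. Its order is known for a fixed source [6,7]. What we need is uniformity in the source.

**Proposition 2.** *For $R,s>0$ there is $C_{R,s}$ such that $0\le D^n_\mu(R)-D_\mu(R)\le C_{R,s}\log n/n$ for all $n\ge2$, all $\rho$, and all $\mu$ with $s_\mu(R)\ge s$.*

The second says that the slope condition holds automatically in the standard setting.

**Proposition 3.** *Let $\mathbb X\subset\hat{\mathbb X}$ and $\rho=\mathsf d^p$, where $p>0$ and $\mathsf d\le1$ is a jointly measurable metric on $\hat{\mathbb X}$ under which $\mathbb X$ is separable. If $\mathcal F$ is $L_1$-totally bounded and its members have no atoms, then $\sigma>0$ for every $R>0$.*

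Sections 8.4 and 8.5 contain the proofs. We can now give a necessary and sufficient condition for each polynomial rate.

**Corollary 2.** *Let $\sigma>0$ and $0<\alpha<1$. There are rules of rate $R$ whose $n$-order redundancy and squared Hellinger risk are both $O(n^{-\alpha})$, uniformly on $\mathcal F$, if and only if $K_h(\epsilon)=O(\epsilon^{-2(1-\alpha)/\alpha})$ as $\epsilon\to0$.*

Indeed, by Theorem 2 and Proposition 2, such rules exist exactly when $\delta_n=O(n^{-\alpha})$. The entropy bound implies this on taking $\epsilon=n^{-\alpha/2}$. Conversely, $\delta_n<Cn^{-\alpha}$ gives $K_h(\sqrt C\,n^{-\alpha/2})\le Cn^{1-\alpha}$, and $K_h$ is monotone.

**Remark 1.** *The proof of Theorem 2 allows any learning rule with $N'\le e^{nR/4}$ outputs as the first stage. The $n$-order redundancy is then at most $C_R(\delta_n+(\log N'+\log n)/n)$. In particular, the skeleton estimator of [1] can be kept with all its guarantees in total variation. Moreover, $K_h(\sqrt\epsilon)\le K_V(\epsilon)$ gives*

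$$\delta_n\le\inf_{\epsilon>0}\{\epsilon+K_V(\epsilon)/n\}. \tag{9}$$

*So, for every class, the square root in (1) and the rate overhead can both be removed, at the price of an additive $O(\log n/n)$.*

### 4.2. Examples

In these examples $\rho$ is as in Proposition 3, for instance normalized squared error.

#### 4.2.1. Smooth Densities

Let $\mathcal F_\beta$ consist of the densities on $[0,1]^d$ whose $\beta$-Hölder norm is at most a sufficiently large constant. Let $\mathcal F_\beta^+$ consist of those that are also at least $1/2$. The sup-norm entropy of both classes is $O(\epsilon^{-d/\beta})$ [23] (Theorem 2.7.1). On $\mathcal F_\beta^+$ we have $h\lesssim\|\cdot\|_\infty$, and on $\mathcal F_\beta$ we have $h^2\le V\le\|\cdot\|_\infty$.

The usual hypercube construction gives matching lower bounds. Divide $[0,1/2]^d$ into $k^d$ cubes. On cube $j$, place a rescaled copy $\varphi_j$ of a fixed nonzero smooth bump with integral zero and modulus at most one. For a small $c>0$, put

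$$f_\omega=f_0+ck^{-\beta}\sum_j\omega_j\varphi_j,\qquad\omega\in\{-1,1\}^{k^d}. \tag{10}$$

By the Varshamov-Gilbert bound, there are $e^{c'k^d}$ sign vectors that differ pairwise in a fixed fraction of coordinates.

With $f_0=1$, the corresponding densities lie in $\mathcal F_\beta^+$ and are separated by $V\gtrsim k^{-\beta}$. Alternatively, take $f_0=2ck^{-\beta}+(1-2ck^{-\beta})f_1$, where $f_1$ is a fixed smooth density vanishing on $[0,1/2]^d$. The densities then lie in $\mathcal F_\beta$ and are separated by $h^2\gtrsim k^{-\beta}$. This yields the following orders.

| Class | $K_V(\epsilon)$ | $K_h(\epsilon)$ | Best redundancy bound from (1) | $J_n$ |
|---|---|---|---|---|
| $\mathcal F_\beta^+$ | $\epsilon^{-d/\beta}$ | $\epsilon^{-d/\beta}$ | $n^{-\beta/(2\beta+d)}$ | $n^{-2\beta/(2\beta+d)}$ |
| $\mathcal F_\beta$ | $\epsilon^{-d/\beta}$ | $\epsilon^{-2d/\beta}$ | $n^{-\beta/(2\beta+d)}$ | $n^{-\beta/(\beta+d)}$ |

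For $\mathcal F_\beta^+$, optimality also holds under the total variation criterion of [1]. Our rule has $\mathbb EV(\hat\mu,\mu)=O(n^{-\beta/(2\beta+d)})$. By Propositions 1 and 2, every rule with this accuracy has worst-case $n$-order redundancy $\gtrsim n^{-2\beta/(2\beta+d)}$.

#### 4.2.2. Monotone Densities

Consider nonincreasing densities on $[0,1]$ bounded by a constant larger than one. Their square roots are bounded and monotone, so $K_h(\epsilon)\lesssim1/\epsilon$ [23] (Theorem 2.7.5). Construction (10), with $\beta=d=1$ and a strictly decreasing linear $f_0$, gives $K_V(\epsilon)\gtrsim1/\epsilon$. Hence $J_n\asymp n^{-2/3}$, whereas (1) gives redundancy $O(n^{-1/3})$.

#### 4.2.3. Parametric Classes

The Lipschitz parametric classes of [1] (Lemma 1) have $K_V(\epsilon)=O(\log(1/\epsilon))$. By (9), the redundancy is $O(\log n/n)$ against either benchmark. The bounds in [1] are $O(n^{-1/2})$ against $D^n_\mu(R)$, under a VC assumption, and $O(\sqrt{\log n/n})$ against $D_\mu(R)$.

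## 5. The Scenario without Identification

The lower bound in Theorem 2 uses the identification requirement. The next result shows that $\delta_n$ is also intrinsic to the coding problem.

**Theorem 3.** *Let $\nu$ be a probability measure without atoms. Let $\mathcal G$ be an $L_1$-totally bounded class whose densities with respect to $\nu$ take values in $[1/B,B]$. For each $R>0$, there is a distortion measure with values in $[0,1]$ such that every rule of rate $R$ and block length $n\ge2$ satisfies*

$$\sup_{\mu\in\mathcal G}\,[D_\mu(\mathcal C)-D^n_\mu(R)]\ge c_{R,B}\,\delta_n(\mathcal G)-C_{R,B}\frac{\log n}n,$$

*where $c_{R,B}>0$.*

See Section 8.6 for the proof.

Apply Theorem 3 to $\mathcal F_\beta^+$. Apply it also to the second family (10), with $k\asymp n^{1/(\beta+d)}$, $B=2$, and $\nu$ of density $f_0$. Together with (7), this shows that the last column of the table is also the order of the minimax $n$-order redundancy of coding alone, for the least favorable distortion measure at each $n$. The two classes have $L_1$-entropies of the same order. Therefore the order of the $L_1$-entropy does not determine the redundancy.

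## 6. Summary of the Results

- A fixed-rate codebook can be chosen so that its mismatch loss is quadratic in Hellinger distance, up to $O(\log n/n)$ (Theorem 1).
- For every class and every bounded distortion measure, the $n$-order redundancy and the squared identification error can both be made $O(\delta_n+\log n/n)$, without rate overhead or training data (Theorem 2(i)).
- Under the slope condition, no rule has joint cost of smaller order than $\delta_n-2/n$, however much training data it receives (Theorem 2(ii) and Proposition 3).
- For classes with bounded density ratios, some distortion measure forces the same order on coding alone, up to $O(\log n/n)$ (Theorem 3).

## 7. Conclusions

Total boundedness decides whether joint coding and identification is possible, and the Hellinger entropy decides at what rate. The results concern orders of magnitude: the constants are not optimized, and the codebooks come from random coding. For a fixed distortion measure and no identification requirement, the redundancy can be smaller than $\delta_n$. We do not determine it in that case.

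## 8. Proofs of Results

### 8.1. Theorem 1

Let $P$ be a product probability measure on $\hat{\mathbb X}^n$, let $\lambda\ge0$, and let $x\in\mathbb X^n$. Define

$$\Phi=\int e^{-\lambda\rho^n(x,y)}P(dy),\qquad\tilde P(dy)=\Phi^{-1}e^{-\lambda\rho^n(x,y)}P(dy).$$

The tilted law $\tilde P$ is also a product measure. Let $\Delta$ and $v$ be the mean and variance of $\rho^n(x,Y)$ under $\tilde P$, and put

$$\mathcal I=\mathrm{KL}(\tilde P\|P)=-\log\Phi-\lambda\Delta .$$

With primes denoting derivatives in $\lambda$,

$$0\le\mathcal I\le n\lambda,\qquad\Delta'=-v,\qquad\mathcal I'=\lambda v,\qquad v\le n/4,\qquad|v'|\le v. \tag{11}$$

The last bound holds because $-v'$ is a sum of third central moments of $[0,1]$-valued variables.

**Lemma 1.** $\displaystyle P\{y:\rho^n(x,y)\le\Delta+1\}\ge\frac{e^{-\mathcal I}}{e(1+\lambda)(n+1)^3}.$

**Proof.** Write $S(y)=\rho^n(x,y)\in[0,n]$ and $\tau=1/(1+\lambda)$. Markov's inequality gives $\tilde P(S\le\Delta+1)\ge1/(n+1)$. Also $\tilde P(S\ge\Delta-\tau)\ge\tau/n$. This is trivial if $\Delta<\tau$, and otherwise follows from $\Delta\le\Delta-\tau+n\tilde P(S\ge\Delta-\tau)$.

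Draw $Y,Y'$ independently from $\tilde P$, and turn $Y$ into $Y'$ one coordinate at a time. Each of the $n+1$ resulting words has law $\tilde P$, and each step changes $S$ by at most one. If $S(Y)\ge\Delta-\tau$ and $S(Y')\le\Delta+1$, one of these words lies in $E=\{\Delta-\tau\le S\le\Delta+1\}$. The union bound gives $\tilde P(E)\ge\tau/(n+1)^3$. On $E$, we have $dP/d\tilde P=e^{-\mathcal I+\lambda(S-\Delta)}\ge e^{-\mathcal I-1}$. □

The next lemma is an approximate form of the optimality condition in [15]. It avoids assuming that an optimal reproduction law exists.

**Lemma 2.** *For each $\kappa\ge0$ there is a finitely supported probability measure $Q_\kappa$ on $\hat{\mathbb X}$ such that, for all $y\in\hat{\mathbb X}$,*

$$\int\frac{e^{-\kappa\rho(x,y)}}{\int e^{-\kappa\rho(x,y')}Q_\kappa(dy')}\,\nu(dx)\le1+\frac1n .$$

**Proof.** The functional $Q\mapsto\int\log\big(\int e^{-\kappa\rho(x,y')}Q(dy')\big)\nu(dx)$ takes values in $[-\kappa,0]$. Put $\gamma=e^{-2\kappa}/(2n)$, and choose $Q_\kappa$ within $\gamma/(2n)$ of its supremum over finitely supported laws.

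Let $u(x)\in[0,e^\kappa]$ be the integrand in the statement. Compare $Q_\kappa$ with $(1-\gamma)Q_\kappa$ plus a mass $\gamma$ at $y$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$\frac\gamma{2n}\ge\int\log(1+\gamma(u-1))\,d\nu\ge\gamma\Big(\int u\,d\nu-1\Big)-\gamma^2e^{2\kappa}.$$

Divide by $\gamma$. □

**Proof of Theorem 1.** Put $b=nR$ and $A=T^9$. The left side of (5) never exceeds $e^b$, so (5) is trivial if $e^b\le A$. In Steps 1 to 3, assume that $b'=b-\log A>0$.

*Step 1: a path of product measures.* Let $\lambda_0=b'/n$ and $L=\lceil n^2b\rceil$. For $0\le l\le L$, define

$$\lambda_l=\lambda_0+\frac l{n^2},\qquad\kappa(l,i)=\lambda_0+\frac1n\Big\lfloor\frac{l+i-1}n\Big\rfloor,\qquad P_l=\bigotimes_{i=1}^nQ_{\kappa(l,i)}.$$

We have $\lambda_L\ge b$ and $L+1\le T^3/2$. Each of $1+\lambda_L$, $n+1$ and $2b$ is at most $T$. Let $\Phi_l(x),\Delta_l(x),\mathcal I_l(x)$ be the quantities associated with $(P_l,\lambda_l,x)$. They have three properties.

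(a) $\mathcal I_0(x)\le b'$, by (11).

(b) $|\Delta_{l+1}(x)-\Delta_l(x)|\le2$. Only one factor of $P_l$ changes, which moves $\Delta$ by at most one. The change in $\lambda$ moves it by at most $1/(4n)$.

(c) For every $y\in\hat{\mathbb X}^n$, $\ \mathbb E_{\nu^n}\big[e^{-\lambda_l\rho^n(X^n,y)}/\Phi_l(X^n)\big]\le e^2$.

To see (c), note that $|\lambda_l-\kappa(l,i)|\le1/n$. Replacing $\kappa(l,i)$ by $\lambda_l$ in both exponents of the ratio in Lemma 2 multiplies that ratio by at most $e^{1/n}$. The expectation factorizes, so it is at most $(e^{1/n}(1+1/n))^n\le e^2$.

*Step 2: the codebook.* Let $l(x)$ be the largest $l\le L$ such that $\mathcal I_0(x),\dots,\mathcal I_l(x)$ are all at most $b'$. It exists by (a). Form $\Gamma_\nu$ from $\lfloor e^b\rfloor\ge e^b/2$ independent draws from $(L+1)^{-1}\sum_lP_l$. Call $x$ *covered* if

$$\rho^n(x,\Gamma_\nu)\le\Delta_{l(x)}(x)+1.$$

By Lemma 1, a given $x$ fails to be covered with probability at most

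$$\exp\left\{-\frac{A/2}{e(L+1)(1+\lambda_L)(n+1)^3}\right\}\le e^{-T^2/e}\le e^{-b}.$$

By Fubini's theorem, we can fix a realization for which the uncovered blocks have $\nu^n$-measure at most $e^{-b}$. This choice does not involve $t$, $\Gamma$ or $\mu$.

*Step 3: comparison with another codebook.* Let $|\Gamma|\le e^{b+nt}$, and put

$$G(x)=\rho^n(x,\Gamma_\nu)-\rho^n(x,\Gamma),\qquad U(x)=e^{-b}\sum_{l=0}^L\sum_{y\in\Gamma}\frac{e^{-\lambda_l\rho^n(x,y)}}{\Phi_l(x)}.$$

By (c), $\mathbb E_{\nu^n}U\le e^2T^3e^{nt}/2$. Keeping only the term of $U$ that belongs to index $l$ and a nearest word gives

$$\Delta_l(x)-\rho^n(x,\Gamma)\le\frac{\log(1+U(x))+b-\mathcal I_l(x)}{\lambda_l}. \tag{12}$$

Suppose $x$ is covered. If $l(x)<L$, apply (12) at $l=l(x)+1$, where $b-\mathcal I_l(x)<\log A$, and use (b). If $l(x)=L$, apply (12) at $L$, where $b-\mathcal I_L(x)\le\lambda_L$. In both cases,

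$$G(x)\le3+\lambda_0^{-1}\log\big(A(1+U(x))\big).$$

Since $G\le n$, we also have $(R-\lambda_0)G\le\log A$. Hence $e^{RG}\le e^{3R}A^2(1+U)$ on covered blocks. Uncovered blocks contribute at most $e^{-b}e^{b}=1$ to the expectation. As $T>2$,

$$\mathbb E_{\nu^n}e^{RG}\le1+e^{3R}T^{18}\big(1+e^2T^3e^{nt}/2\big)\le4T^{21}e^{3R+nt}\le T^{23}e^{3R+nt}.$$

This proves (5).

*Step 4: change of source.* The Donsker-Varadhan inequality gives

$$R\,\mathbb E_{\mu^n}G\le n\,\mathrm{KL}(\mu\|\nu)+\log\mathbb E_{\nu^n}e^{RG}.$$

Dividing by $nR$ and optimizing over $\Gamma$ proves the divergence bound in (6).

For the Hellinger bound, let $f,g$ be densities of $\mu,\nu$ with respect to a common measure, and write $h=h(\mu,\nu)$. Put $w=\int(f-4g)_+$, and let $\mu'$ be the probability measure with density $\min(f,4g)+wg$. The pointwise inequality $(f-4g)_+\le\frac43(\sqrt f-\sqrt g)^2$ gives

$$V(\mu,\mu')\le w\le\tfrac83h^2 .$$

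Bounding the divergence by the $\chi^2$-divergence gives

$$\mathrm{KL}(\mu'\|\nu)\le\operatorname{Var}_\nu\big(\min(f/g,4)\big)\le\int\big(\min(f/g,4)-1\big)^2d\nu\le9\int(\sqrt f-\sqrt g)^2=18h^2 .$$

Apply the divergence bound to $\mu'$. By (2), returning from $\mu'$ to $\mu$ changes the left side of (6) by at most $2V(\mu,\mu')\le6h^2$. □

### 8.2. Proposition 1

**Proof.** Let $\mu_1,\dots,\mu_N\in\mathcal F$ have pairwise $\ell$-distances larger than $4\eta$. Let the source be $\mu_\theta$, with $\theta$ uniform on $\{1,\dots,N\}$. By Markov's inequality, the member nearest to $\hat\mu$ is $\mu_\theta$ with probability at least $1/2$. Fano's inequality gives $I(\theta;W)\ge\frac12\log N-\log2$.

Put $R_j=H(W\mid\theta=j)/n\le R$. By (3) and (4),

$$D_{\mu_j}(\mathcal C)\ge D_{\mu_j}(R_j)\ge D_{\mu_j}(R)+\sigma(R-R_j).$$

Since $H(W)\le nR$, the average of $n(R-R_j)$ over $j$ is at least $H(W)-H(W\mid\theta)=I(\theta;W)$.

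A maximal separated set is a cover. We can therefore take $\log N\ge K_\ell(4\eta)$, or take $N$ arbitrarily large if that entropy is infinite. □

### 8.3. Theorem 2

We need the following form of the Le Cam-Birgé bound [19]. Appendix A derives it from a published testing inequality.

**Lemma 3.** *Given $\nu_1,\dots,\nu_N$, there is a learning rule $\pi$ with these outputs such that, whenever $\min_jh(\mu,\nu_j)\le\epsilon$,*

$$\mathbb E_{\mu^n}h^2(\pi(Z^n),\mu)\le34\epsilon^2+8(1+\log N)/n .$$

**Proof of Theorem 2.** (i) Choose $\epsilon$ with $\epsilon^2+K_h(\epsilon)/n\le\delta_n+1/n$. Let $\nu_1,\dots,\nu_N\in\mathcal F$ be an $\epsilon$-cover with $\log N=K_h(\epsilon)$.

If $\log N>nR/4$, then $\delta_n+1/n>R/4$. In that case (7) holds for a suitable $C_R$, because its left side is at most $2$. Otherwise, Corollary 1 applied to the learning rule of Lemma 3 gives the two-stage rule.

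For the rule without training data, and for Remark 1, take any learning rule with $N'\le e^{nR/4}$ outputs. Put $t=(\log N+\log N')/n\le R/2$. Let $\Gamma$ be the union of the codebooks $\Gamma_{\nu_j}$ of rate $R-t$ from Theorem 1.

The encoder sends the output of the learning rule and the index of a word of $\Gamma$ nearest to $X^n$. There are at most $N'Ne^{n(R-t)}=e^{nR}$ messages. By (6), every $\mu\in\mathcal F$ satisfies

$$D_\mu(\Gamma)\le\min_jD_\mu(\Gamma_{\nu_j})\le D^n_\mu(R)+\Big(6+\frac{36}R\Big)\epsilon^2+\frac{2t}R+2r_n(R).$$

The reproduction does not depend on the first index, so the learning rule may be applied to $X^n$ itself. Taking the rule of Lemma 3 proves (7) with $m=0$.

(ii) The upper bound follows from (i) and Proposition 2. For the lower bound, take $\eta>0$ with $\eta^2>J_n$, and a rule whose worst-case cost is at most $\eta^2$. Both the redundancy and the risk are nonnegative. Hence, throughout $\mathcal F$, the redundancy is at most $\eta^2$ and $\mathbb Eh(\hat\mu,\mu)\le\eta$. Proposition 1 gives

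$$\delta_n\le16\eta^2+\frac{K_h(4\eta)}n\le\Big(16+\frac2\sigma\Big)\eta^2+\frac2n .$$

Let $\eta^2$ decrease to $J_n$. □

### 8.4. Proposition 2

**Proof.** The lower bound follows from (3). In the upper bound, all constants depend only on $R$ and $s$, and we may assume that $n$ exceeds such a constant. Put $D=D_\mu(R)$, $\Lambda=2/s$ and $b'=nR-4\log n\ge nR/2$.

*Step 1: a bounded slope.* Choose $(X,Y)$ with $X\sim\mu$, $I(X;Y)\le R$ and $\mathbb E\rho(X,Y)\le D+1/n$. Let $Q$ be the law of $Y$. Use the notation of Section 8.1 with $P=Q^n$. Let $\bar{\mathcal I}(\lambda)$ and $\bar\Delta(\lambda)$ be the $\mu^n$-expectations of $\mathcal I/n$ and $\Delta/n$. The Gibbs variational inequality gives

$$\bar{\mathcal I}(\lambda)+\lambda\bar\Delta(\lambda)\le R+\lambda(D+1/n). \tag{13}$$

The tilted single-letter channel has mutual information at most $\bar{\mathcal I}(\lambda)$, so $\bar\Delta(\lambda)\ge D_\mu(\bar{\mathcal I}(\lambda))$. If $\bar{\mathcal I}(\Lambda)\le R$, then (4) and (13) imply $R-\bar{\mathcal I}(\Lambda)\le\Lambda/n$. In all cases, therefore, $n\bar{\mathcal I}(\Lambda)\ge b'$ for large $n$.

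By continuity, there is $\lambda_*\le\Lambda$ with $n\bar{\mathcal I}(\lambda_*)=b'$. By (11), $\lambda_*\ge R/2$, and then (13) gives

$$n\bar\Delta(\lambda_*)\le nD+1+(8/R)\log n. \tag{14}$$

*Step 2: adjusting the slope to the block.* Put $\xi=\mathcal I(\lambda_*,x)-b'$. Under $\mu^n$, this is a centered sum of $n$ independent terms, each with range at most $\Lambda$. Thus $\mathbb E\xi=0$ and $\mathbb E\xi^2\le n\Lambda^2$.

Fix $x$ with $|\xi|\le nR/4$. By (11), for every $\lambda\in[0,2\Lambda]$,

$$nR/4\le\mathcal I(\lambda_*)=\int_0^{\lambda_*}u\,v(u)\,du\le\Lambda^2e^{2\Lambda}v(\lambda).$$

Hence $\mathcal I'\ge c_1n$ on $[\lambda_*/2,3\lambda_*/2]$ for some $c_1>0$. Put $c_2=\min(1,c_1)R/4$. If $|\xi|\le c_2n$, this interval contains a point $\lambda_x$ with

$$\mathcal I(\lambda_x)=b',\qquad|\lambda_x-\lambda_*|\le|\xi|/(c_1n).$$

Since $\Delta'=-\mathcal I'/\lambda$, the mean value theorem provides $u_0$ between $\lambda_*$ and $\lambda_x$ such that

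$$\Delta(\lambda_x)-\Delta(\lambda_*)=\xi/u_0\le\xi/\lambda_*+c_3\xi^2/n .$$

*Step 3: random coding.* Let $\Gamma$ consist of $\lfloor e^{nR}\rfloor$ independent draws from $Q^n$. For $x$ as above, Lemma 1 shows that $\rho^n(x,\Gamma)>\Delta(\lambda_x)+1$ has probability at most

$$\exp\left\{-\frac{n^4}{2e(1+2\Lambda)(n+1)^3}\right\}\le\frac1n .$$

Consequently,

$$\mathbb E_\Gamma\,\rho^n(x,\Gamma)\le\Delta(\lambda_*,x)+\xi/\lambda_*+c_3\xi^2/n+2 .$$

After enlarging $c_3$, this also holds when $|\xi|>c_2n$. In that case the left side is at most $n$, and both $n$ and $|\xi|/\lambda_*$ are $O(\xi^2/n)$. Integrating over $x$ and using (14) gives

$$nD^n_\mu(R)\le nD+(8/R)\log n+c_3\Lambda^2+3 .\qquad\square$$

### 8.5. Proposition 3

**Proof.** The closure $\bar{\mathcal F}$ in total variation is compact, and its members have no atoms. By (2), the map $\mu\mapsto D_\mu(R)$ is continuous on $\bar{\mathcal F}$ for each $R>0$.

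Fix $\mu\in\bar{\mathcal F}$. As $r\to0$,

$$\sup_y\,\big(\mu\{x:\mathsf d(x,y)\le r\}\big)^2\le(\mu\otimes\mu)\{\mathsf d(x,x')\le2r\}\to0 .$$

Hence some $\lambda>0$ satisfies $\sup_y\mathbb E_\mu e^{-\lambda\rho(X,y)}\le e^{-R-1}$. The Donsker-Varadhan inequality gives $I(X;Y)\ge R+1-\lambda\mathbb E\rho(X,Y)$ for every joint law with $X\sim\mu$. Thus $D_\mu(R)\ge1/\lambda$. By compactness, $\gamma=\min_{\bar{\mathcal F}}D_\mu(R)>0$.

By separability, finite scalar quantizers achieve arbitrarily small distortion for each $\mu$. So $D_\mu(R')\downarrow0$ as $R'\to\infty$. By Dini's theorem, there is $R'>R$ with $D_\mu(R')\le\gamma/2$ throughout $\bar{\mathcal F}$. Convexity now gives $\sigma\ge\gamma/(2(R'-R))$. □

### 8.6. Theorem 3

**Proof.** We use a bounded version of logarithmic loss [21]. Write $\delta_n=\delta_n(\mathcal G)$. We may assume that $\mathcal G$ has at least two members, so that $\delta_n>0$.

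For each $n$, let $\mathcal G_n\subset\mathcal G$ be a maximal set with pairwise squared Hellinger distances larger than $\delta_n/2$. It is finite, and Definition 1 gives $\log|\mathcal G_n|\ge n\delta_n/2$.

*Step 1: the distortion measure.* Put $q=\lceil4e^{2R}\rceil$ and $a=\log(qB)$. For each $\mu\in\bigcup_n\mathcal G_n$, with density $f$, partition $\mathbb X$ into sets $A_1,\dots,A_q$ of $\mu$-measure $1/q$. Define the $\nu$-densities

$$y_{\mu,0}=f,\qquad y_{\mu,j}=\tfrac12f\,(1+q\mathbf 1_{A_j}),\quad1\le j\le q .$$

They take values in $[e^{-a},e^a]$. Let $\hat{\mathbb X}$ be the countable set of all these densities, and put $\rho(x,y)=(a-\log y(x))/(2a)\in[0,1]$.

For every such $\mu$, we claim that

$$2aD_\mu(R')=a-\mathbb E_\mu\log f-R',\qquad0\le R'\le R. \tag{15}$$

The Donsker-Varadhan inequality gives $I(X;Y)\ge\mathbb E\log(Y(X)/f(X))$ whenever $X\sim\mu$, which proves "$\ge$".

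For the reverse inequality, let $Y=y_{\mu,0}$ with probability $1-\gamma$, and $Y=y_{\mu,j}$ with probability $\gamma/q$ for each $j\ge1$. Given $Y$, draw $X$ from the density $Y$. Then $X\sim\mu$ and $I(X;Y)=\mathbb E\log(Y(X)/f(X))$. This information is linear in $\gamma$ and vanishes at $\gamma=0$. At $\gamma=1$ it is at least $\frac12\log q-\log2\ge R$. Choosing $\gamma$ to make it $R'$ proves (15). In particular, $s_\mu(R)=1/(2a)$.

*Step 2: reduction to a divergence.* Let $\Gamma$ be the codebook of a rule of rate $R$. Let $P_\Gamma$ be the law with $\nu^n$-density

$$p_\Gamma(x)=\frac1{|\Gamma|}\sum_{y\in\Gamma}\prod_{i=1}^ny_i(x_i).$$

Then $2a\rho^n(x,\Gamma)\ge na-nR-\log p_\Gamma(x)$. By (15), each $\mu\in\mathcal G_n$ satisfies

$$2an\,[D_\mu(\mathcal C)-D_\mu(R)]\ge\mathrm{KL}(\mu^n\|P_\Gamma).$$

Let $\theta$ be uniform on $\mathcal G_n$, and put $N=|\mathcal G_n|$. The average of the right side is at least $I(\theta;X^n)$.

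*Step 3: the information bound.* We follow [4]. Write $p_j$ for the product densities of the members of $\mathcal G_n$. Replacing the posterior of $\theta$ by weights proportional to $\sqrt{p_j}$, and then using Jensen's inequality, gives

$$I(\theta;X^n)\ge-\mathbb E\log\frac1N\sum_j\sqrt{\frac{p_j(X^n)}{p_\theta(X^n)}}\ge-\log\Big(\frac1N+e^{-n\delta_n/2}\Big)\ge\frac{n\delta_n}2-\log2 .$$

Some $\mu\in\mathcal G_n$ therefore has $D_\mu(\mathcal C)-D_\mu(R)\ge(\delta_n-2/n)/(4a)$. Proposition 2, with $s=1/(2a)$, completes the proof. □

## Appendix A. Proof of Lemma 3

We use the robust tests of [20]. For distinct laws $\nu,\nu'$, there is a test between them, based on $n$ i.i.d. observations, with the following property. If the true law is within Hellinger distance $h(\nu,\nu')/4$ of one of the two, the test selects the other with probability at most $\exp\{-nh^2(\nu,\nu')/4\}$.

Run one such test for each pair of distinct candidates. Let $\zeta_j$ be the largest distance from $\nu_j$ to a candidate that defeats it, with $\zeta_j=0$ if there is none. Let $\pi$ select a candidate that minimizes $\zeta_j$.

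Suppose $h(\mu,\nu_1)\le\epsilon$. If the selected candidate differs from $\nu_1$, one of the two lost their test. Hence $h(\pi,\nu_1)\le\zeta_1$. For $u\ge4\epsilon$, the union bound gives $\mathbb P(\zeta_1>u)\le Ne^{-nu^2/4}$. Integration yields

$$\mathbb E\zeta_1^2\le16\epsilon^2+4(1+\log N)/n .$$

The lemma follows from $h^2(\pi,\mu)\le2\epsilon^2+2\zeta_1^2$. □

## References

1. Silva, J.F.; Derpich, M.S. Fixed-rate universal lossy source coding and model identification: Connection with zero-rate density estimation and the skeleton estimator. *Entropy* **2018**, *20*, 640.
2. Raginsky, M. Joint fixed-rate universal lossy coding and identification of continuous-alphabet memoryless sources. *IEEE Trans. Inf. Theory* **2008**, *54*, 3059–3077.
3. Davisson, L.D. Universal noiseless coding. *IEEE Trans. Inf. Theory* **1973**, *19*, 783–795.
4. Haussler, D.; Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Stat.* **1997**, *25*, 2451–2492.
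5. Yang, Y.; Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Stat.* **1999**, *27*, 1564–1599.
6. Zhang, Z.; Yang, E.-H.; Wei, V.K. The redundancy of source coding with a fidelity criterion, Part I: Known statistics. *IEEE Trans. Inf. Theory* **1997**, *43*, 71–91.
7. Yang, E.-H.; Zhang, Z. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inf. Theory* **1999**, *45*, 1092–1110.
8. Fan, Y. Exact redundancy under average and almost-sure distortion constraints. *arXiv* **2026**, arXiv:2611.19729.
9. Linder, T.; Lugosi, G.; Zeger, K. Fixed-rate universal lossy source coding and rates of convergence for memoryless sources. *IEEE Trans. Inf. Theory* **1995**, *41*, 665–676.
10. Chou, P.A.; Effros, M.; Gray, R.M. A vector quantization approach to universal noiseless coding and quantization. *IEEE Trans. Inf. Theory* **1996**, *42*, 1109–1138.
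11. Mahmood, A.; Wagner, A.B. Minimax rate-distortion. *arXiv* **2022**, arXiv:2202.04481.
12. Silva, J.F.; Piantanida, P. On universal D-semifaithful coding for memoryless sources with infinite alphabets. *IEEE Trans. Inf. Theory* **2022**, *68*.
13. Dembo, A.; Kontoyiannis, I. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory* **2002**, *48*, 1590–1615.
14. Gray, R.M.; Linder, T. Mismatch in high-rate entropy-constrained vector quantization. *IEEE Trans. Inf. Theory* **2003**, *49*, 1204–1217.
15. Csiszár, I. On an extremum problem of information theory. *Stud. Sci. Math. Hung.* **1974**, *9*, 57–71.
16. Kontoyiannis, I. Pointwise redundancy in lossy data compression and universal lossy data compression. *IEEE Trans. Inf. Theory* **2000**, *46*, 136–152.
17. Kostina, V.; Verdú, S. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory* **2012**, *58*, 3309–3338.
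18. Kontoyiannis, I.; Zhang, J. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inf. Theory* **2002**, *48*, 2276–2290.
19. Birgé, L. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **2006**, *42*, 273–325.
20. Birgé, L. Robust tests for model selection. In *From Probability to Statistics and Back*; IMS Collections, Volume 9, 2013; pp. 47–64.
21. Courtade, T.A.; Weissman, T. Multiterminal source coding under logarithmic loss. *IEEE Trans. Inf. Theory* **2014**, *60*, 740–761.
22. Berger, T. *Rate Distortion Theory*; Prentice Hall: Englewood Cliffs, NJ, USA, 1971.
23. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
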